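\documentclass[preprint, authoryear, 12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\ee}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}

\begin{frontmatter}

\title{On the exact Berry-Esseen rate for the integrated squared error of the linear wavelet density estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a linear wavelet density estimator with sample size $n$, resolution level $j$ and a bounded, compactly supported scaling function. We determine the Kolmogorov distance between its normalized integrated squared error and the normal limit when $j\to\infty$ and $2^j/n\to0$. Over a ball of $\alpha$-H\"older densities on an interval, $0<\alpha\le1$, the largest distance has order $2^{-j/2}+2^{-j\alpha}+2^j/n$ for every wavelet other than Haar's, and order $2^{-j/2}+2^{-2j\alpha}$ for Haar's. The exact constants are found. The one attached to $2^{-j\alpha}$ is given by the cost of transporting the diagonal of the projection kernel to the uniform distribution. This settles how far a Berry-Esseen bound of Lu (2012) can be improved. We also prove that, for a non-Haar wavelet and any bounded density, no sequence of resolution levels makes the distance $o(n^{-1/3})$, although some rough densities do better along sparse sets of sample sizes.
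\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent copies of a real random variable $X$ with density $f$, and let $\phi$ be the real scaling function of an orthonormal multiresolution analysis of $L_2(\rr)$. For a resolution level $j\ge0$ write $N=2^j$ and
\begin{equation}
K(x,y)=\sum_{k\in\zz}\phi(x-k)\phi(y-k),\qquad K_j(x,y)=NK(Nx,Ny).
\end{equation}
The linear wavelet density estimator (see H\"ardle, Kerkyacharian, Picard and Tsybakov, 1998) and its centered integrated squared error are
\begin{equation}
f_{n,j}(x)=\frac1n\sum_{i=1}^nK_j(x,X_i),\qquad
J_{n,j}=\|f_{n,j}-f\|_2^2-\ee\|f_{n,j}-f\|_2^2.
\end{equation}
Put $\sigma^2=2\int f^2$ and let $\Phi$ be the standard normal distribution function. The subject of this article is
\begin{equation}
\Delta_{n,j}(f):=\sup_x\bigl|\Pr\{T_{n,j}\le\sigma x\}-\Phi(x)\bigr|,\qquad T_{n,j}:=nN^{-1/2}J_{n,j}.
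\end{equation}
When the level is a sequence $j=j_n$, we drop it from the notation.

Asymptotic normality of the integrated squared error is due to Hall (1984) for convolution kernels and to Zhang and Zheng (1999) for wavelets. Lu (2012) added a law of the iterated logarithm and the bound
\begin{equation}\label{eq:Lu}
\Delta_n(f)\le C\bigl(n^{-3\delta/16}\vee n^{-\alpha\delta}\sqrt{\log n}\bigr),
\end{equation}
valid when $\phi$ is bounded with compact support, $N\asymp n^\delta$ with $0<\delta<1/3$, and $f$ is bounded, $\alpha$-H\"older on an interval and monotone on each side of it. Whether \eqref{eq:Lu} is optimal was left open.

Its first term can be improved by general theory. The Berry-Esseen bounds for degenerate $U$-statistics of Privault and Serafin (2022) and D\"obler (2023) lead to the order $N^{-1/2}$ for the off-diagonal part of $J_n$, divided by its exact standard deviation. Edgeworth expansions for related statistics built from convolution kernels are given by Fan and Linton (2003) and Gao and Gijbels (2008). These results do not decide the order of $\Delta_n(f)$, which turns out to depend on the periodic function
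\begin{equation}
V(x):=K(x,x)=\sum_k\phi^2(x-k),\qquad \int_0^1V=1.
\end{equation}
This function is known to govern the supremum norm of the estimator (Gin\'e and Nickl, 2010; Bull, 2013). It averages out of the limit law of $T_n$. We show that it returns in the rate of convergence, and that it produces lower bounds which have no counterpart for the histogram.

The following conditions will be used.

\smallskip
\noindent(S): $\phi$ is bounded and has compact support.

\noindent(B): $j_n\to\infty$ and $2^{j_n}/n\to0$.

\noindent$(f)$: $f$ is bounded.

\noindent$(f_\alpha)$: $f$ is bounded, it is monotone on $(-\infty,-L)$ and on $(L,\infty)$, and $|f(x)-f(y)|\le H|x-y|^\alpha$ for $x,y\in[-L,L]$. Here $0<\alpha\le1$, $H>0$ and $L\ge0$.
\smallskip

\noindent For $L>0$, let $\cF=\cF(\alpha,H,L)$ be the set of densities that satisfy $(f_\alpha)$ and vanish outside $[-L,L]$. It is compact in the uniform norm, and its members satisfy Lu's hypotheses. We say that $\phi$ is \emph{Haar} if $\pm\phi$ is a.e.\ the indicator of $[k,k+1)$ for some integer $k$.

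Two constants measure how far $V$ is from $1$:
\begin{equation}\label{eq:W}
\tau^2:=\int_0^1(V-1)^2,\qquad W_\alpha:=\sup_w\int_0^1(V-1)w,
\end{equation}
where $w$ ranges over the $1$-periodic functions with $|w(x)-w(y)|\le|x-y|^\alpha$. By Kantorovich-Rubinstein duality, $W_\alpha$ is the least cost of transporting the probability density $V$ to the uniform density on $\rr/\zz$, when moving a distance $d$ costs $d^\alpha$. Under (S), both constants are positive unless $\phi$ is Haar (Lemma \ref{lem:haar}). Set
\begin{equation}\label{eq:rho}
\rho_n:=\begin{cases}2HW_\alpha N^{-\alpha}+\dfrac{\tau^2N}{2n}&\text{if $\phi$ is not Haar},\\[2mm]
\dfrac{LH^2}{4\alpha+2}N^{-2\alpha}&\text{if $\phi$ is Haar}.\end{cases}
\end{equation}
Finally, let $\gamma(f):=8\sigma^{-3}\int f^3$ and
\begin{equation}
\Psi(p,q):=\max_x\Phi'(x)\Bigl|\frac p6(x^2-1)+\frac q2x\Bigr|,\qquad
\Psi_n(f):=\Psi\Bigl(\frac{\gamma(f)}{\sqrt N},\frac{\rho_n}{\|f\|_2^2}\Bigr).
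\end{equation}
The function $\Psi$ is a norm on $\rr^2$. It is even in each variable, hence nondecreasing in $|p|$ and $|q|$. Also $\Psi(1,0)=1/(6\sqrt{2\pi})$ and $\Psi(0,1)=1/(2\sqrt{2\pi e})$.

\begin{theorem}\label{thm:1}
Assume (S) and (B), and let $0<\alpha\le1$ and $H,L>0$. Then
\begin{equation}\label{eq:main}
\sup_{f\in\cF}\Delta_n(f)\sim\max_{f\in\cF}\Psi_n(f)\asymp
\begin{cases}N^{-1/2}+N^{-\alpha}+N/n&\text{if $\phi$ is not Haar},\\
N^{-1/2}+N^{-2\alpha}&\text{if $\phi$ is Haar}.\end{cases}
\end{equation}
In particular, if $\phi$ is not Haar, $\alpha<1/2$ and $N^{1+\alpha}/n\to0$, then
\begin{equation}\label{eq:c1}
\sup_{f\in\cF}\Delta_n(f)\sim\frac{2LHW_\alpha}{\sqrt{2\pi e}}\,N^{-\alpha},
\end{equation}
and if $\phi$ is Haar and $\alpha<1/4$, then
\begin{equation}\label{eq:c2}
\sup_{f\in\cF}\Delta_n(f)\sim\frac{L^2H^2}{(4\alpha+2)\sqrt{2\pi e}}\,N^{-2\alpha}.
\end{equation}
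\end{theorem}

The constant in \eqref{eq:Lu} may depend on $f$, so lower bounds for a fixed density are needed as well.

\begin{theorem}\label{thm:2}
Assume (S) and (B).

(i) If $f$ satisfies $(f)$, then
\[
\Pr\{J_n\le0\}-\frac12\sim\sup_x\bigl|\Pr\{J_n\le x\sqrt{\Var J_n}\}-\Phi(x)\bigr|\sim\frac{\gamma(f)}{6\sqrt{2\pi N}}.
\]
Hence no rescaling of $J_n$ is within $o(N^{-1/2})$ of the standard normal law.

(ii) If $f$ satisfies $(f_\alpha)$, then $\limsup_n\Delta_n(f)/\Psi_n(f)\le1$. For $L>0$, equality holds for all $f$ in a dense $G_\delta$ subset of $\cF$.

(iii) Suppose that $\phi$ is not Haar and $0<\alpha<1/2$. There is a density satisfying $(f_\alpha)$, not depending on $\{j_n\}$, such that $\Delta_n(f)\asymp N^{-\alpha}$ whenever $N^{1+\alpha}/n\to0$.
\end{theorem}

Thus, under Lu's hypotheses, the best possible bound is $n^{-\delta(\alpha\wedge1/2)}$ if $\phi$ is not Haar and $n^{-\delta(2\alpha\wedge1/2)}$ if it is. The exponent $3\delta/16$ can be raised to $\delta/2$ and no further, and the logarithm can be removed. For $\alpha\le1/2$ and non-Haar $\phi$, the exponent $\alpha\delta$ cannot be raised at all.

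As an illustration take $N\asymp n^{1/5}$. For $\alpha=1$, \eqref{eq:Lu} gives $n^{-3/80}$ and the true order is $n^{-1/10}$. For $\alpha=1/8$, the worst case is $n^{-1/20}$ for the Haar wavelet and $n^{-1/40}$ for every other Daubechies wavelet.

The last theorem allows all resolution levels and makes no smoothness assumption in its lower bound.

\begin{theorem}\label{thm:3}
Assume (S), and suppose that $\phi$ is not Haar.

(i) If $f$ satisfies $(f)$, then $\Delta_{n,j_n}(f)\to0$ if and only if (B) holds.

(ii) If $f$ satisfies $(f)$, there is a constant $C=C(f,\phi)$ such that, for every $\eta>0$,
\[
\limsup_{m\to\infty}\frac1m\#\bigl\{n\le m:\ \Delta_{n,j}(f)\le\eta n^{-1/3}\text{ for some }j\ge0\bigr\}\le C\eta^3.
\]
In particular $\limsup_n n^{1/3}\Delta_{n,j_n}(f)>0$ for every sequence $\{j_n\}$.

(iii) For every $0<\alpha<1/2$ there is a density satisfying $(f_\alpha)$ such that $\inf_j\Delta_{n,j}(f)=O(n^{-1/(2+2\alpha)})$ along an infinite sequence of sample sizes.
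\end{theorem}

By Theorem \ref{thm:2}(ii), the order $n^{-1/3}$ is attained under $(f_\alpha)$ with $\alpha\ge1/2$ and $N\asymp n^{2/3}$. Part (iii) shows that the exceptional sample sizes in part (ii) cannot be dispensed with. The Haar estimator is not subject to this barrier: it reaches $O(n^{-1/2})$ under $(f_\alpha)$ with $\alpha\ge1/4$ and $N\asymp n$ (see the end of section 4).

The reason for these results is as follows. An Edgeworth expansion reduces $\Delta_n(f)$ to the skewness of $T_n$ and the difference between $\Var T_n$ and $\sigma^2$. That difference contains the term $2\int(V(Nx)-1)f^2(x)dx$, which responds linearly to oscillations of $f$ at frequency $N$. It also contains a term of size $\tau^2N/n$, coming from the diagonal of the quadratic form. For the Haar wavelet both terms vanish, and what remains is quadratic in the oscillation of $f$.

We prove the expansion directly, because it is needed uniformly over rough densities, with the diagonal included, and in the whole range (B). The proof uses the differential equation method of Tikhomirov (1980) and the symmetrization inequality of G\"otze (1979). The constant in \eqref{eq:c2} rests on an inequality of Korneichuk (1991), which we reprove.

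Section 2 contains the moment computations and section 3 the estimates of characteristic functions. These are combined in section 4, and the theorems are proved in section 5. Three lemmas of section 2 are proved in the appendix. The letters $c$ and $C$ denote positive constants whose values may change. Results stated for a sequence $\{j_n\}$ hold, with the same proofs, along any subsequence of sample sizes.

\section{Variance Computations}

In this section (S) and $(f)$ hold, and $n\ge2$ and $j\ge0$ are arbitrary. Unless stated otherwise, constants depend only on $\phi$ and on an upper bound for $\|f\|_\infty$.

By (S), there is an integer $A$ such that $|K(x,y)|\le C1(|x-y|\le A)$. Let $f_j=\ee f_{n,j}$, which is the orthogonal projection of $f$ at level $j$. We have
\begin{equation}\label{eq:K}
|K_j|\le CN,\qquad\sup_x\int|K_j(x,y)|dy\le C,\qquad|f_j|\le C,
\end{equation}
and orthonormality gives
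\begin{equation}\label{eq:rep}
\int K_j(x,z)K_j(z,y)dz=K_j(x,y).
\end{equation}
As in Zhang and Zheng (1999), we use that $f-f_j$ is orthogonal to $f_{n,j}-f_j$. Thus $J_{n,j}$ is the centered version of
\[
\|f_{n,j}-f_j\|_2^2=\frac1{n^2}\sum_{i,l}\bar K(X_i,X_l),\qquad
\bar K(x,y):=K_j(x,y)-f_j(x)-f_j(y)+\|f_j\|_2^2.
\]
It follows that
\begin{equation}\label{eq:T}
T_{n,j}=\sum_{i\le n}g(X_i)+\sum_{i<l\le n}h(X_i,X_l),
\end{equation}
where
\[
g(x)=\frac{\bar K(x,x)-\ee\bar K(X,X)}{n\sqrt N},\qquad h(x,y)=\frac{2\bar K(x,y)}{n\sqrt N}.
\]
The kernel $h$ is symmetric, and by \eqref{eq:K} there is a constant $M$ such that, for all $x$ and $y$,
\begin{equation}\label{eq:adm}
\begin{gathered}
\ee g(X)=\ee h(x,X)=0,\\
|g(x)|\vee|h(x,y)|\le\frac{M\sqrt N}n,\qquad\ee|h(x,X)|\le\frac M{n\sqrt N}.
\end{gathered}
\end{equation}

For $q\in L_1(\rr)$ let $\omega_j(q)=\sup_{|u|\le1/N}\|q(\cdot+u)-q\|_1$, and write $\omega_j=\omega_j(f)$. Then $\omega_j\to0$ as $j\to\infty$. If $p$ is bounded and $1$-periodic, then
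\begin{equation}\label{eq:avg}
\Bigl|\int p(Nx)q(x)dx-\int_0^1p\int q\Bigr|\le\|p\|_\infty\,\omega_j(q),
\end{equation}
because $\int_0^1p\int q=\int_0^1\int p(Nx)q(x-u/N)\,dx\,du$. Define
\begin{equation}
\begin{split}
R_j(f)&:=\int(V(Nx)-1)f^2(x)dx,\\
D_j(f)&:=\frac1{2N}\iint K_j^2(x,y)(f(x)-f(y))^2dxdy.
\end{split}
\end{equation}
By \eqref{eq:avg}, $R_j=O(\omega_j)$. The bound on $K$ gives
\begin{equation}\label{eq:D}
D_j\le C\sup_{|u|\le A/N}\|f(\cdot+u)-f\|_2^2\le C\omega_j.
\end{equation}

\begin{lemma}\label{lem:mom}
There are numbers $a_j$ and $b_j$, not depending on $n$, such that
\begin{equation}\label{eq:s}
s_{n,j}^2:=\ee T_{n,j}^2=a_j+\frac{b_j}n.
\end{equation}
They satisfy $2a_j=n^2\ee h^2(X_1,X_2)$ and
\begin{equation}\label{eq:ab}
a_j=\sigma^2+2R_j-2D_j+O(N^{-1}),\qquad b_j=\tau^2N(1+O(\omega_j))+O(1).
\end{equation}
Moreover, if $N\le n$,
\begin{equation}\label{eq:third}
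\ee T_{n,j}^3=N^{-1/2}\Bigl(8\int f^3+O\bigl(\omega_j+N^{-1}+N/n\bigr)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The summands in \eqref{eq:T} are uncorrelated. So \eqref{eq:s} holds with
\[
a_j=\frac2N\ee\bar K^2(X_1,X_2),\qquad b_j=\frac1N\Var\bar K(X,X)-a_j.
\]
Since $\bar K-K_j$ is bounded, \eqref{eq:K} gives $\ee\bar K^2(X_1,X_2)=\ee K_j^2(X_1,X_2)+O(1)$. Write $2f(x)f(y)=f^2(x)+f^2(y)-(f(x)-f(y))^2$ and use \eqref{eq:rep}. This yields
\[
\ee K_j^2(X_1,X_2)=N\int V(Nx)f^2(x)dx-ND_j,
\]
which is the formula for $a_j$. Next, $\Var\bar K(X,X)=N^2\Var V(NX)+O(N)$. If $\tau=0$, then $\Var V(NX)=0$. Otherwise it equals $\tau^2+O(\omega_j)$ by \eqref{eq:avg}. This gives the formula for $b_j$.

Let $g_i=g(X_i)$ and $h_{il}=h(X_i,X_l)$. A product in which some index occurs only once has mean zero. Therefore
\[
\begin{split}
\ee T_{n,j}^3={}&n\ee g_1^3+3n(n-1)\ee(g_1g_2h_{12}+g_1h_{12}^2)+\tbinom n2\ee h_{12}^3\\
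&+n(n-1)(n-2)\ee h_{12}h_{23}h_{31}.
\end{split}
\]
By \eqref{eq:adm}, the terms on the first line are $O(\sqrt N/n)$ when $N\le n$. By \eqref{eq:K},
\[
\frac{n^3N^{3/2}}8\ee h_{12}h_{23}h_{31}=\iiint K_j(x,y)K_j(y,z)K_j(z,x)f(x)f(y)f(z)\,dxdydz+O(1).
\]
The integrand vanishes unless $y$ and $z$ are within $A/N$ of $x$. So replacing $f(y)f(z)$ by $f^2(x)$ changes the integral by $O(N\omega_j)$. After this replacement, \eqref{eq:rep} and \eqref{eq:avg} show that it equals $N\int V(Nx)f^3(x)dx=N(\int f^3+O(\omega_j))$.
\end{proof}

Bull (2013) verified numerically a condition that makes $V$ nonconstant for Daubechies wavelets and symlets with $6$ to $20$ vanishing moments. We need nonconstancy for every non-Haar $\phi$.

\begin{lemma}\label{lem:haar}
Under (S), $V=1$ a.e.\ if and only if $\phi$ is Haar. Consequently, $\tau>0$ and $W_\alpha>0$ for every other $\phi$.
\end{lemma}

The next two lemmas identify the extreme values of $R_j$ and $D_j$.

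\begin{lemma}\label{lem:up}
If $f$ satisfies $(f_\alpha)$, then
\[
|R_j|\le2HW_\alpha N^{-\alpha}+O(N^{-2\alpha}+N^{-1}),\qquad D_j=O(N^{-2\alpha}+N^{-1}).
\]
If $\phi$ is Haar, then $R_j=0$ and
\[
D_j=\|f-f_j\|_2^2\le\frac{LH^2}{4\alpha+2}N^{-2\alpha}+O(N^{-1}).
\]
The constants depend only on $\phi$, $\alpha$, $H$, $L$ and a bound for $\|f\|_\infty$.
\end{lemma}

Let $\cF_0$ be the set of densities in $\cF$ which, on $[-L,L]$, are strictly positive, Lipschitz, and $\alpha$-H\"older with a constant smaller than $H$.

\begin{lemma}\label{lem:low}
The set $\cF_0$ is dense in $\cF$. Given $f_0\in\cF_0$ and $0<\theta<1$, there are densities $f^{(j)}\in\cF$, defined for large $j$, such that $\|f^{(j)}-f_0\|_\infty\to0$ and
\begin{align*}
R_j(f^{(j)})&\ge2\theta HW_\alpha N^{-\alpha}-o(N^{-\alpha}+N^{-1/2})&&\text{if $\phi$ is not Haar},\\
D_j(f^{(j)})&\ge\theta^2\frac{LH^2}{4\alpha+2}N^{-2\alpha}-o(N^{-1/2})&&\text{if $\phi$ is Haar}.
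\end{align*}
\end{lemma}

\section{Estimation of Characteristic Functions}

Only the bounds \eqref{eq:adm} are used in this section. Fix $\Lambda\ge1$ and assume that $n\ge4$ and $1\le N\le\Lambda n$. Call a pair $(g,h)$ \emph{admissible} if $h$ is symmetric and \eqref{eq:adm} holds. Its \emph{statistics} are
\[
S_m=\sum_{i\le m}g(X_i)+\sum_{i<l\le m}h(X_i,X_l),\qquad m\le n,
\]
and we put $\chi_m(t)=\ee e^{itS_m}$. Constants may depend on $M$ and $\Lambda$. For a random variable, $\|\cdot\|_p$ is the norm of $L_p(\Pr)$. Admissibility implies
\begin{equation}\label{eq:basic}
|g|\vee|h|\le Cn^{-1/2},\qquad\sup_x\ee h^2(x,X)\le Cn^{-2},\qquad\ee S_m^2\le C.
\end{equation}

We need two classical inequalities for $p\ge2$ (see Hall and Heyde, 1980, Chapter 2). Rosenthal's inequality states that independent centered variables satisfy
\[
\Bigl\|\sum\xi_l\Bigr\|_p\le C_p\Bigl(\sum\ee\xi_l^2\Bigr)^{1/2}+C_p\Bigl(\sum\ee|\xi_l|^p\Bigr)^{1/p}.
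\]
Burkholder's inequality, followed by Minkowski's, gives $\|\sum d_l\|_p^2\le C_p\sum\|d_l\|_p^2$ for martingale differences $d_l$.

\begin{lemma}\label{lem:conc}
Let $p\ge2$, $r\le4$ and $m\le n$, and fix signs $\varepsilon_l=\pm1$. For admissible pairs $(g_\nu,h_\nu)$, $1\le\nu\le r$, set
\[
u_\nu(x)=g_\nu(x)+\sum_{l\le m}\varepsilon_lh_\nu(x,X_l),\qquad Q=\int u_1\cdots u_rf.
\]
Then $\sup_x\|u_\nu(x)\|_p\le C_pn^{-1/2}$ and $\|Q-\ee Q\|_p\le C_pn^{-r/2}N^{-1/2}$.
\end{lemma}

\begin{proof}
The first bound follows from Rosenthal's inequality, since \eqref{eq:basic} gives $n\ee|h_\nu(x,X)|^p\le C_pn^{-p/2}$.

Delete the summand containing $X_l$ from each $u_\nu$, and call the results $u_\nu^{(l)}$ and $Q^{(l)}$. Then
\[
Q-Q^{(l)}=\varepsilon_l\sum_{\nu=1}^r\int h_\nu(x,X_l)\prod_{\mu<\nu}u_\mu^{(l)}(x)\prod_{\mu>\nu}u_\mu(x)f(x)dx.
\]
Conditionally on $X_l$, each factor $u_\mu^{(l)}(x)$ or $u_\mu(x)$ has $L_{pr}$ norm at most $C_pn^{-1/2}$, uniformly in $x$ and $X_l$. The inequalities of Minkowski and H\"older, with the last bound in \eqref{eq:adm}, give
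\[
\|Q-Q^{(l)}\|_p\le C_pn^{-(r-1)/2}(n\sqrt N)^{-1}.
\]
Since $Q^{(l)}$ does not involve $X_l$, the $l$-th difference of the Doob martingale of $Q$ has norm at most $2\|Q-Q^{(l)}\|_p$. Burkholder's inequality completes the proof.
\end{proof}

From now on, $s^2=\ee S_n^2$, $\kappa=\ee S_n^3$ and $\chi=\chi_n$.

\begin{lemma}\label{lem:ode}
For an admissible pair, $|\kappa|\le CN^{-1/2}$ and, for all real $t$,
\begin{equation}\label{eq:ode}
\chi'(t)=-\Bigl(s^2t+\frac{i\kappa t^2}2\Bigr)\chi(t)+O\Bigl(\frac{t^2+|t|^3}N\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $(\tilde g,\tilde h)$ be a second admissible pair, with statistics $\tilde S_m$. For $m\le n$ define
\[
u(x)=g(x)+\sum_{l<m}h(x,X_l),\qquad\tilde u(x)=\tilde g(x)+\frac12\sum_{l<m}\tilde h(x,X_l),
\]
and $\Gamma_r=m\int\tilde uu^rf$. Note that $\Gamma_0=0$ and $S_m=S_{m-1}+u(X_m)$. Since $\int uf=0$, Lemma \ref{lem:conc} gives
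\begin{equation}\label{eq:step}
|\chi_m(t)-\chi_{m-1}(t)|\le C\min\bigl(|t|n^{-1/2},\,t^2n^{-1}\bigr).
\end{equation}
We can write $\tilde S_m=\sum_{i\le m}\bigl(\tilde g(X_i)+\frac12\sum_{l\le m,\,l\ne i}\tilde h(X_i,X_l)\bigr)$. By exchangeability, for every continuous $F$,
\begin{equation}\label{eq:stein}
\ee\tilde S_mF(S_m)=m\,\ee\int\tilde u(x)F(S_{m-1}+u(x))f(x)dx.
\end{equation}
The choice $F(y)=y$ shows that $\ee\Gamma_1=\ee\tilde S_mS_m$. By Lemma \ref{lem:conc}, $\|\Gamma_1-\ee\Gamma_1\|_2\le CN^{-1/2}$. Now take $F(y)=e^{ity}$ and expand to first order in $u(x)$. The remainder is $O(t^2n^{-1/2})$ by Lemma \ref{lem:conc}. With \eqref{eq:step}, we obtain
\begin{equation}\label{eq:first}
\ee\tilde S_me^{itS_m}=it\,\ee(\tilde S_mS_m)\chi_m(t)+O\bigl((|t|+t^2)N^{-1/2}\bigr).
\end{equation}

For the rest of the proof, $\Gamma_r$ refers to the case $m=n$ and $(\tilde g,\tilde h)=(g,h)$. Taking $F(y)=y$ and $F(y)=y^2$ in \eqref{eq:stein} gives
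\begin{equation}\label{eq:mom}
s^2=\ee\Gamma_1,\qquad\kappa=2\Cov(\Gamma_1,S_{n-1})+\ee\Gamma_2.
\end{equation}
By Lemma \ref{lem:conc}, $|\ee\Gamma_2|\le Cn^{-1/2}$, and therefore $|\kappa|\le CN^{-1/2}$. The same lemma gives $\|\Gamma_2-\ee\Gamma_2\|_2\le C(nN)^{-1/2}\le C/N$. Expanding $e^{ity}$ to second order in \eqref{eq:stein}, we get
\begin{equation}\label{eq:second}
\ee S_ne^{itS_n}=it\,\ee\Gamma_1e^{itS_{n-1}}-\frac{t^2}2(\ee\Gamma_2)\chi_{n-1}(t)+O\Bigl(\frac{t^2+|t|^3}N\Bigr).
\end{equation}

To handle $\Gamma_1$, put $k(y,z)=\ee h(X,y)h(X,z)$ and $k_0(y)=\ee g(X)h(X,y)$. Multiplying out the integrand of $\Gamma_1$ shows that $\sqrt N(\Gamma_1-\ee\Gamma_1)$ is the statistic of index $n-1$ of the pair
\[
g^*(y)=\frac{n\sqrt N}2\bigl(3k_0(y)+k(y,y)-\ee k(X,X)\bigr),\qquad h^*=n\sqrt N\,k.
\]
By \eqref{eq:adm}, $|k|\vee|k_0|\le M^2n^{-2}$ and $\ee|k(y,X)|\le M^2n^{-2}N^{-1}$. Also $\ee k(y,X)=\ee k_0(X)=0$. So $(g^*,h^*)$ is admissible, with constant $3M^2$. Applying \eqref{eq:first} to it, with $m=n-1$, yields
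\[
\ee\Gamma_1e^{itS_{n-1}}=\bigl(s^2+it\Cov(\Gamma_1,S_{n-1})\bigr)\chi_{n-1}(t)+O\bigl((|t|+t^2)/N\bigr).
\]
Substitute this in \eqref{eq:second} and use \eqref{eq:mom}. The main term becomes $(its^2-\kappa t^2/2)\chi_{n-1}(t)$. By \eqref{eq:step}, replacing $\chi_{n-1}$ by $\chi$ costs $O(|t|^3/N)$. Since $\chi'(t)=i\ee S_ne^{itS_n}$, this proves \eqref{eq:ode}.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $(g,h)$ be admissible, with $n^2\ee h^2(X_1,X_2)\ge b>0$. Then
\[
|\chi(t)|\le e^{-ct^2}+C/N\qquad\text{for }|t|\le c\sqrt n,
\]
where $c$ and $C$ depend only on $M$, $\Lambda$ and $b$.
\end{lemma}

\begin{proof}
Let $m=\lfloor n/2\rfloor$, $Y=(X_1,\dots,X_m)$ and $Z=(X_{m+1},\dots,X_n)$. We have $|\chi(t)|^2\le\ee|\ee(e^{itS_n}\mid Z)|^2$. Write the squared modulus as an expectation over $Y$ and an independent copy $Y'$. The terms involving only $Z$ cancel. Integrating over $Z$ first gives
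\begin{equation}\label{eq:sym}
|\chi(t)|^2\le\ee\Bigl|\int e^{itu}f\Bigr|^{n-m},\qquad u(x)=\sum_{l\le m}\bigl(h(x,Y_l)-h(x,Y_l')\bigr).
\end{equation}
Let $Q_r=\int u^rf$. Then $Q_1=0$, $\ee Q_2=2m\ee h^2(X_1,X_2)\ge b/(2n)$ and $\ee Q_4\le Cn^{-2}$. Apply Lemma \ref{lem:conc} with $p=4$, followed by Markov's inequality. Outside an event of probability $CN^{-2}$, we have $Q_2\ge b/(4n)$ and $Q_4\le Cn^{-2}$. When these bounds hold and $|t|\le c\sqrt n$,
\[
\Bigl|\int e^{itu}f\Bigr|^2=\iint\cos\bigl(t(u(x)-u(y))\bigr)f(x)f(y)dxdy\le1-t^2Q_2+\frac{t^4Q_4}3\le1-\frac{bt^2}{8n}.
\]
So \eqref{eq:sym} is at most $e^{-bt^2/32}+CN^{-2}$.
\end{proof}

\section{Edgeworth Expansion}

\begin{proposition}\label{prop:edge}
Let $2\le N\le\Lambda n$ and $n\ge4$, and let $(g,h)$ be admissible with $n^2\ee h^2(X_1,X_2)\ge b>0$. Then
\[
\sup_x\Bigl|\Pr\{S_n\le sx\}-\Phi(x)+\frac\kappa{6s^3}(x^2-1)\Phi'(x)\Bigr|\le C\Bigl(\frac{\log N}N+\frac1{\sqrt n}\Bigr),
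\]
where $C$ depends only on $M$, $\Lambda$ and $b$.
\end{proposition}

\begin{proof}
We have $b/4\le s^2\le C$. Solving \eqref{eq:ode} with $\chi(0)=1$ gives, for $t\ge0$,
\[
\bigl|\chi(t)-e^{-s^2t^2/2-i\kappa t^3/6}\bigr|\le\frac CN\int_0^te^{-s^2(t^2-y^2)/2}(y^2+y^3)dy\le\frac{C(t+t^2)}N.
\]
Let $G(x)=\Phi(x/s)-\kappa(6s^3)^{-1}(x^2/s^2-1)\Phi'(x/s)$. Its Fourier-Stieltjes transform is $\hat G(t)=e^{-s^2t^2/2}(1-i\kappa t^3/6)$. Since $\kappa^2\le C/N$, we obtain
\begin{equation}\label{eq:near}
|\chi(t)-\hat G(t)|\le C(|t|+t^2)/N,\qquad t\in\rr.
\end{equation}
Esseen's smoothing inequality (Feller, 1971, section XVI.3) states that, for every $t_0>0$,
\[
\sup_x|\Pr\{S_n\le x\}-G(x)|\le\frac1\pi\int_{-t_0}^{t_0}\frac{|\chi(t)-\hat G(t)|}{|t|}dt+\frac{24\|G'\|_\infty}{\pi t_0}.
\]
Take $t_0=c\min(\sqrt n,N)$ and $t_1=C_1\sqrt{\log N}$, with $C_1$ large. By \eqref{eq:near}, the range $|t|\le t_1$ contributes $O(N^{-1}\log N)$. For $t_1<|t|\le t_0$, Lemma \ref{lem:tail} gives $|\chi(t)|+|\hat G(t)|\le C/N$. So this range contributes $O(N^{-1}\log N)$ as well.
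\end{proof}

Write $v_n=v_n(f):=s_{n,j_n}^2/\sigma^2-1$.

\begin{corollary}\label{cor}
Assume (S), (B) and $(f)$. Then
\begin{equation}\label{eq:cor}
\Delta_n(f)\sim\Psi\bigl(\gamma(f)N^{-1/2},v_n\bigr)
\end{equation}
and
\begin{equation}\label{eq:v}
\|f\|_2^2\,v_n=R_{j_n}-D_{j_n}+(1+o(1))\frac{\tau^2N}{2n}+O(N^{-1}).
\end{equation}
Both relations hold uniformly over $f\in\cF$.
\end{corollary}

\begin{proof}
On $\cF$ the norm $\|f\|_\infty$ is bounded, $\|f\|_2^2\ge1/(2L)$, and $\omega_j\to0$ uniformly. Also $\int f^3\ge(\int f^2)^2$, so $\gamma(f)$ is bounded away from zero. All the estimates below are therefore uniform on $\cF$.

Lemma \ref{lem:mom} gives \eqref{eq:v}, and it also gives $a_{j_n}\to\sigma^2$, $v_n\to0$ and $\kappa/s^3\sim\gamma(f)N^{-1/2}$. Proposition \ref{prop:edge} applies to \eqref{eq:T}, and its error is $o(N^{-1/2})$ by (B). Thus, uniformly in $x$,
\begin{equation}\label{eq:exp}
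\Pr\{T_n\le sx\}=\Phi(x)-\frac{\gamma(f)}{6\sqrt N}(x^2-1)\Phi'(x)+o(N^{-1/2}).
\end{equation}
Replacing $x$ by $x(1+v_n)^{-1/2}$ and using Taylor's formula,
\[
\Pr\{T_n\le\sigma x\}-\Phi(x)=-\Phi'(x)\Bigl(\frac{\gamma(f)}{6\sqrt N}(x^2-1)+\frac{v_n}2x\Bigr)+o(N^{-1/2}+|v_n|),
\]
again uniformly in $x$. Since $\Psi(p,q)\asymp|p|+|q|$, this proves \eqref{eq:cor}.
\end{proof}

Proposition \ref{prop:edge} also covers $N\asymp n$. If $\phi$ is Haar and $(f_\alpha)$ holds with $\alpha\ge1/4$, then $s_{n,j}^2-\sigma^2=O(n^{-1/2})$ at such levels, by Lemmas \ref{lem:mom} and \ref{lem:up}. Since $|\kappa|\le CN^{-1/2}$, we get $\Delta_n(f)=O(n^{-1/2})$, as stated in the introduction.

\section{Main Proofs}

\subsection{Theorem \ref{thm:1}}

\begin{proof}
Suppose that $f$ satisfies $(f_\alpha)$. By \eqref{eq:v} and Lemmas \ref{lem:haar} and \ref{lem:up},
\[
\|f\|_2^2\,|v_n|\le(1+o(1))\rho_n+O(N^{-1}).
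\]
The norm $\Psi$ is nondecreasing in $|q|$, so Corollary \ref{cor} gives
\begin{equation}\label{eq:upper}
\Delta_n(f)\le(1+o(1))\Psi_n(f).
\end{equation}
This holds uniformly on $\cF$.

For the lower bound, fix $f_0\in\cF_0$ and $0<\theta<1$, and take $f^{(j)}$ from Lemma \ref{lem:low}. If $\phi$ is not Haar, the lower bound for $R_j$ and the diagonal term in \eqref{eq:v} have the same sign, and $D_j=o(\rho_n+N^{-1/2})$ by Lemma \ref{lem:up}. If $\phi$ is Haar, then $R_j=\tau=0$. In both cases
\[
|v_n(f^{(j_n)})|\ge\theta^2\rho_n/\|f_0\|_2^2-o(\rho_n+N^{-1/2}).
\]
Also $\gamma(f^{(j)})\to\gamma(f_0)$. The uniformity in Corollary \ref{cor} now yields
\begin{equation}\label{eq:lower}
\liminf_n\frac{\Delta_n(f^{(j_n)})}{\Psi_n(f_0)}\ge\theta^2.
\end{equation}

The functionals $\gamma(f)$ and $\|f\|_2$ are continuous and positive on the compact set $\cF$. By homogeneity and monotonicity of $\Psi$, the ratio $\Psi_n(f)/\Psi_n(\tilde f)$ tends to $1$ as $\|f-\tilde f\|_\infty\to0$, uniformly in $n$. Since $\cF_0$ is dense, it has a finite subset on which the maximum of $\Psi_n$ is at least $\theta\max_\cF\Psi_n$ for every $n$. Apply \eqref{eq:lower} to each element of this subset and let $\theta\to1$. Together with \eqref{eq:upper}, this proves the equivalence in \eqref{eq:main}. The orders follow from $\Psi_n(f)\asymp N^{-1/2}+\rho_n$ and Lemma \ref{lem:haar}.

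In the cases \eqref{eq:c1} and \eqref{eq:c2} we have $N^{-1/2}=o(\rho_n)$. The minimum of $\|f\|_2^2$ on $\cF$ is $1/(2L)$, attained by the uniform density. Hence $\max_\cF\Psi_n\sim2L\rho_n\Psi(0,1)=L\rho_n/\sqrt{2\pi e}$, and \eqref{eq:rho} gives the two constants.
\end{proof}

\subsection{Theorem \ref{thm:2}}

\begin{proof}
(i) This follows from \eqref{eq:exp}, because $|x^2-1|\Phi'(x)$ is largest at $x=0$. The event $\{J_n\le0\}$ is unchanged when $J_n$ is multiplied by a positive factor.

(ii) The inequality is \eqref{eq:upper}. For $m\ge2$, let $O_m$ be the set of $f\in\cF$ such that
\[
\Psi\bigl(\gamma(f)N^{-1/2},v_n(f)\bigr)>(1-1/m)\Psi_n(f)\quad\text{for some }n\ge m.
\]
For fixed $n$ both sides are continuous in $f$, so $O_m$ is open. Take $f_0\in\cF_0$ and $\theta^2>1-1/m$. By \eqref{eq:lower} and Corollary \ref{cor}, $f^{(j_n)}\in O_m$ for large $n$. Since $f^{(j_n)}\to f_0$, the set $O_m$ is dense. By Baire's theorem, $\bigcap_mO_m$ is a dense $G_\delta$ subset of $\cF$. On this set the upper limit equals $1$, by \eqref{eq:cor}.

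(iii) By Lemma \ref{lem:haar}, there is a least integer $k\ge1$ at which $V$ has a nonzero Fourier coefficient. Choose $\vartheta$ so that $\zeta(x)=\cos(2\pi kx+\vartheta)$ satisfies $\beta_0>0$, where
\[
\beta_r:=\int_0^1(V(x)-1)\zeta(2^rx)dx,\qquad|\beta_r|\le2.
\]
We claim that there are signs $\varepsilon_l=\pm1$ with
\begin{equation}\label{eq:signs}
\Bigl|\sum_{r\ge0}\varepsilon_{j+r}2^{-r\alpha}\beta_r\Bigr|\ge\beta_0\qquad\text{for all }j\ge0.
\end{equation}
To obtain this for $j\le m$, set $\varepsilon_l=1$ for $l>m$. Then choose $\varepsilon_m,\varepsilon_{m-1},\dots,\varepsilon_0$ in turn, giving $\varepsilon_j$ the sign of the sum over $r\ge1$. A subsequence of these sign sequences converges coordinatewise as $m\to\infty$, and its limit satisfies \eqref{eq:signs}.

Define the lacunary series
\[
q(x)=\sum_{l\ge0}\varepsilon_l2^{-l\alpha}\zeta(2^lx).
\]
Splitting the sum where $2^l|x-y|$ crosses $1$ shows that $q$ is $\alpha$-H\"older. Let $f=\lambda\sqrt{1+\epsilon q}$ on $[-1/2,1/2]$ and $f=0$ elsewhere, where $\epsilon>0$ is small and $\lambda$ makes $f$ a density. Then $f$ satisfies $(f_\alpha)$.

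The function $V(2^jx)-1$ has no frequency of modulus less than $k2^j$. So it is orthogonal on $[-1/2,1/2]$ to the constants and to $\zeta(2^lx)$ for $l<j$. Therefore
\[
R_j(f)=\lambda^2\epsilon\,2^{-j\alpha}\sum_{r\ge0}\varepsilon_{j+r}2^{-r\alpha}\beta_r,
\]
and $|R_j|\asymp N^{-\alpha}$ by \eqref{eq:signs}. Lemma \ref{lem:up} gives $D_j=o(N^{-\alpha})$. If $N^{1+\alpha}/n\to0$, then \eqref{eq:v} shows that $|v_n|\asymp N^{-\alpha}$. Since $\alpha<1/2$, the result follows from \eqref{eq:cor}.
\end{proof}

\subsection{Theorem \ref{thm:3}}

\begin{proof}
(i) Sufficiency follows from Corollary \ref{cor}. If (B) fails, there is a subsequence along which either $j_n$ is constant, or $j_n\to\infty$ and $N/n\to\lambda\in(0,\infty]$.

In the first case, use that $\|f_{n,j}-f_j\|_2^2\ge0$. This gives
\[
T_{n,j}\ge-N^{-1/2}\ee\bar K(X,X)\ge-\|V\|_\infty\sqrt N,
\]
so $\Delta_{n,j}(f)\ge\Phi(-\|V\|_\infty\sqrt N/\sigma)$, a positive constant.

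In the second case, $s^2=s_{n,j_n}^2\to\sigma^2+\tau^2\lambda>\sigma^2$ by Lemmas \ref{lem:mom} and \ref{lem:haar}. It is therefore enough to show that $T_n/s$ is asymptotically standard normal. For $\lambda<\infty$ this follows from Proposition \ref{prop:edge}. For $\lambda=\infty$ we have $s^2\sim\tau^2N/n\to\infty$, while the second sum in \eqref{eq:T} has bounded variance. The first sum has i.i.d.\ terms with $|g|/s\le Cn^{-1/2}$, so Lyapunov's theorem applies.

(ii) Let $E$ be the set of $n$ for which some level satisfies $\Delta_{n,j}(f)\le\eta n^{-1/3}$. We may assume that $E$ is infinite. For each $n\in E$ choose such a level $j_n$. By (i), condition (B) holds along $E$. Corollary \ref{cor} and \eqref{eq:s} then give, for all large $n\in E$,
\begin{equation}\label{eq:window}
N^{-1/2}+\Bigl|a_{j_n}-\sigma^2+\frac{b_{j_n}}n\Bigr|\le C\eta n^{-1/3},
\end{equation}
where $C$ does not depend on $\eta$.

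Let $m$ be large and consider $n\in E\cap[m,2m)$. By \eqref{eq:window}, (B) and \eqref{eq:ab}, the levels that occur satisfy
\begin{equation}\label{eq:range}
c\eta^{-2}m^{2/3}\le2^j\le m,\qquad b_j\ge\tau^22^j/2.
\end{equation}
Suppose that two such integers $n<n'$ have the same level $j$. The numbers $a_j$ and $b_j$ do not depend on the sample size, so \eqref{eq:window} gives $b_j(1/n-1/n')\le C\eta m^{-1/3}$. Hence $n'-n\le C\eta m^{5/3}2^{-j}$. Summing over the levels in \eqref{eq:range},
\[
\#\bigl(E\cap[m,2m)\bigr)\le\sum_j\bigl(1+C\eta m^{5/3}2^{-j}\bigr)\le1+\log_2m+C\eta^3m.
\]
Adding these bounds over dyadic blocks proves the density estimate. If $\eta$ is so small that $C\eta^3<1$, infinitely many $n$ lie outside $E$. This gives the last assertion.

(iii) Take the density constructed for Theorem \ref{thm:2}(iii). Reversing all the signs $\varepsilon_l$ if necessary, we may assume that $R_j<0$ for infinitely many $j$. For these $j$, when large, \eqref{eq:ab} shows that $d_j:=\sigma^2-a_j$ is positive and of order $N^{-\alpha}$, and that $b_j\asymp N$. Let $n=\lceil b_j/d_j\rceil$. Then $n\asymp N^{1+\alpha}$, so (B) holds along this sequence. Moreover,
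\[
|s_{n,j}^2-\sigma^2|=|b_j/n-d_j|\le d_j/n=o(N^{-1/2}).
\]
By Corollary \ref{cor}, $\Delta_{n,j}(f)\asymp N^{-1/2}\asymp n^{-1/(2+2\alpha)}$.
\end{proof}

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{equation}{0}\setcounter{theorem}{0}
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:haar}]
The Haar function clearly has $V=1$ a.e. For the converse, recall that $|\int\phi|=1$ and that $\phi(x)=\sum_kc_k\phi(2x-k)$ a.e., with finitely many nonzero $c_k$ (Daubechies, 1992, Chapters 5 and 6). Integration and orthonormality give
\begin{equation}\label{eq:mask}
\sum_kc_k=\sum_kc_k^2=2.
\end{equation}
After an integer translation of $\phi$, we may assume that $c_0c_d\ne0$ and that $c_k=0$ outside $0\le k\le d$. Comparing the endpoints of the supports in the refinement equation shows that $[0,d]$ is the smallest closed interval outside which $\phi=0$ a.e. In particular $d\ge1$.

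Let $z(x)=(\phi(x),\dots,\phi(x+d-1))^\top$ and $P=(c_{2k-l})_{0\le k,l<d}$. For almost every $x\in(0,1)$ we have $z(x/2)=Pz(x)$ and $|z(x)|^2=V(x)=1$. We can therefore fix $x\in(0,1)$ such that $\phi(x)\ne0$ and $|P^mz(x)|=1$ for all $m\ge0$. By the Jordan decomposition, for $m\ge d$,
\[
P^mz(x)=\sum_{\lambda\in\Sigma}\lambda^mp_\lambda(m),
\]
where $\Sigma$ is a finite set of nonzero complex numbers and each $p_\lambda$ is a nonzero vector polynomial. The sequences $(m^k\lambda^m)_{m\ge d}$, for distinct pairs $(k,\lambda)$ with $\lambda\ne0$, are linearly independent. The first coordinate of $P^mz(x)$ is $c_0^m\phi(x)$, so $c_0\in\Sigma$.

Let $r=\min_{\lambda\in\Sigma}|\lambda|$, and consider the identity
\[
1=\sum_{\lambda,\mu\in\Sigma}(\lambda\bar\mu)^m\langle p_\lambda(m),p_\mu(m)\rangle.
\]
We have $\lambda\bar\mu=r^2$ only if $\lambda=\mu$ and $|\lambda|=r$. So the coefficient of $r^{2m}$ is the nonzero polynomial $\sum_{|\lambda|=r}|p_\lambda(m)|^2$. Linear independence forces $r=1$, and thus $|c_0|\ge1$. The same argument for $\phi(d-\cdot)$ gives $|c_d|\ge1$. By \eqref{eq:mask}, $c_0=c_d=1$ and all the other coefficients vanish.

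Now $\phi(x)=\phi(2x)+\phi(2x-d)$, and the two terms are supported on the two halves of $[0,d]$. By iteration, $\phi$ has the same integral over each of the $2^m$ equal subintervals of $[0,d]$, for every $m$. So $\phi$ is a.e.\ constant on $[0,d]$, and $|\int\phi|=\|\phi\|_2=1$ gives $d=1$.

Finally, if $V\ne1$ on a set of positive measure, then $V-1$ has a nonzero Fourier coefficient. A trigonometric test function in \eqref{eq:W} then shows that $W_\alpha>0$.
\end{proof}

The next lemma is a case of a classical inequality for H\"older classes; see Korneichuk (1991).

\begin{lemma}\label{lem:kor}
If $|q(x)-q(y)|\le|x-y|^\alpha$ on $[0,1]$ and $\int_0^1q=0$, then $\int_0^1q^2\le1/(8\alpha+4)$. Equality holds for $q_\alpha(x)=\frac12\,{\rm sgn}(2x-1)|2x-1|^\alpha$.
\end{lemma}

\begin{proof}
If $y_1<y_2$ are values of $q$, the set $\{y_1<q<y_2\}$ contains an interval of length at least $(y_2-y_1)^{1/\alpha}$. So the increasing rearrangement of $q$ satisfies the same hypotheses. Passing further to $(q+\epsilon(x-1/2))/(1+\epsilon)$ and letting $\epsilon\to0$ at the end, we may assume that $q$ is strictly increasing.

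For $0<t<1$ there is then a unique $x=x(t)\in(0,1-t)$ with $\int_x^{x+t}q=0$. Put $q_-=q(x)$ and $q_+=q(x+t)$. The implicit function theorem gives $x'(t)=-q_+/(q_+-q_-)$. Hence
\[
\frac d{dt}\int_{x(t)}^{x(t)+t}q^2=q_+^2(1+x')-q_-^2x'=-q_-q_+\le\frac{(q_+-q_-)^2}4\le\frac{t^{2\alpha}}4.
\]
Integrating over $t$ proves the inequality. The function $q_\alpha$ satisfies the H\"older condition by concavity and subadditivity of $t^\alpha$, and $\int_0^1q_\alpha^2=1/(8\alpha+4)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:up}]
Define the $1$-periodic function $G(u)=N^{-1}\sum_kf^2((u+k)/N)$. Then $R_j=\int_0^1(V-1)G$. Let $|u-u'|\le1/2$, and put $x_k=(u+k)/N$ and $x_k'=(u'+k)/N$. If both points lie in $[-L,L]$, then
\[
|f^2(x_k)-f^2(x_k')|\le HN^{-\alpha}|u-u'|^\alpha\bigl(f(x_k)+f(x_k')\bigr).
\]
By H\"older continuity, the sum of $f(x_k)/N$ over $x_k\in[-L,L]$ is at most $1+O(N^{-\alpha})$, and the same is true for $x_k'$. The intervals between $x_k$ and $x_k'$ are disjoint. So, by monotonicity, the pairs lying in one tail contribute $O(N^{-1})$ to $|G(u)-G(u')|$. At most two pairs remain, and they also contribute $O(N^{-1})$. Thus
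\[
|G(u)-G(u')|\le\beta|u-u'|^\alpha+\epsilon,\qquad\beta=2HN^{-\alpha},\quad\epsilon=C(N^{-2\alpha}+N^{-1}).
\]
By periodicity this holds for all $u$ and $u'$. The function $\tilde G(u)=\inf_{u'}(G(u')+\beta|u-u'|^\alpha)$ is $1$-periodic and $\alpha$-H\"older with constant $\beta$, and $|G-\tilde G|\le\epsilon$. Since $\int_0^1|V-1|\le2$, definition \eqref{eq:W} gives $|R_j|\le\beta W_\alpha+2\epsilon$.

Separating $[-L,L]$ from the tails in the same way gives $\|f(\cdot+u)-f\|_2^2\le2LH^2|u|^{2\alpha}+C|u|$. The bound on $D_j$ follows from \eqref{eq:D}.

If $\phi$ is Haar, then $R_j=0$ and
\[
D_j=\frac N2\sum_I\iint_{I\times I}(f(x)-f(y))^2dxdy=\sum_I\int_I(f-f_j)^2,
\]
where $I$ runs over the dyadic cells of length $1/N$. At most $2LN$ cells lie in $[-L,L]$. By Lemma \ref{lem:kor}, each contributes at most $H^2N^{-1-2\alpha}/(8\alpha+4)$. The other cells contribute $O(N^{-1})$ in total, by monotonicity and boundedness.
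\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Let $f\in\cF$ and $\epsilon>0$. Extend the restriction of $f$ to $[-L,L]$ continuously by constants, and mollify it. This gives a smooth $q\ge0$ with H\"older constant at most $H$. If $q$ is close enough to $f$ on $[-L,L]$, then $(1-\epsilon)q+c_*$ is a density on $[-L,L]$ for some small $c_*>0$. This density lies in $\cF_0$, which proves that $\cF_0$ is dense.

Fix $f_0\in\cF_0$. Since $\omega_j(f_0)=O(N^{-1})$, both $R_j(f_0)$ and $D_j(f_0)$ are $O(N^{-1})$. For $\alpha=1$ we can therefore take $f^{(j)}=f_0$. Assume from now on that $\alpha<1$.

If $\phi$ is not Haar, let $w$ attain the supremum in \eqref{eq:W}. Such a function exists by the Arzel\`a-Ascoli theorem, and we may take it with mean zero. If $\phi$ is Haar, let $w(x)=q_\alpha({\rm dist}(x,2\zz))$. In both cases $w$ is periodic, has mean zero, and is $\alpha$-H\"older with constant $1$. Define
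\[
f^{(j)}=f_0+p_j,\qquad p_j(x)=\theta HN^{-\alpha}\bigl(w(Nx)-m_j\bigr)1(|x|\le L),
\]
where $m_j=O(N^{-1})$ is the average of $w(Nx)$ over $[-L,L]$. For large $j$, $f^{(j)}$ is a density, and $\|p_j\|_\infty\to0$.

We check the H\"older condition. Let $H_0<H$ be the H\"older constant of $f_0$, and take distinct $x,y\in[-L,L]$. Since $f_0$ is Lipschitz and $w$ is bounded,
\[
\frac{|f^{(j)}(x)-f^{(j)}(y)|}{|x-y|^\alpha}\le
\begin{cases}CN^{-(1-\alpha)/2}+\theta H&\text{if }|x-y|\le N^{-1/2},\\
H_0+CN^{-\alpha/2}&\text{otherwise}.\end{cases}
\]
Hence $f^{(j)}\in\cF$ for large $j$.

If $\phi$ is not Haar, expand the square in $R_j$ and apply \eqref{eq:avg} to the periodic function $(V-1)w$. This gives
\[
\begin{split}
R_j(f^{(j)})&=2\theta HN^{-\alpha}\int(V(Nx)-1)w(Nx)f_0(x)dx+O(N^{-2\alpha}+N^{-1})\\
&=2\theta HW_\alpha N^{-\alpha}+O(N^{-2\alpha}+N^{-1}).
\end{split}
\]

If $\phi$ is Haar, $D_j^{1/2}$ is a seminorm. At least $2LN-2$ dyadic cells lie in $[-L,L]$. By the case of equality in Lemma \ref{lem:kor}, each of them contributes $\theta^2H^2N^{-1-2\alpha}/(8\alpha+4)$ to $D_j(p_j)$. Also $D_j(p_j)=O(N^{-2\alpha})$. Therefore
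\[
D_j(f^{(j)})\ge D_j(p_j)-2\sqrt{D_j(p_j)D_j(f_0)}\ge\theta^2\frac{LH^2}{4\alpha+2}N^{-2\alpha}-O(N^{-\alpha-1/2}).\qedhere
\]
\end{proof}

\end{document}
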